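\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm}
\usepackage{algorithm,algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Multi-agent Bandits with Stochastic Sharable Arm Capacities: Minimax Regret for Any Number of Players When Nothing Is Published}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Minimax Regret When Nothing Is Published}
\institute{}
\maketitle

\begin{abstract}
In bandits with stochastic sharable arm capacities, $K$ players choose among $M$ arms, a random number of requests arrives at each arm, and a player can serve one request per round. The known algorithm for this model relies on a platform that publishes all loads and arrivals. We determine the minimax regret when nothing is published: a player knows her index, has private coins, and sees only her own reward. The answer is $K\sqrt{MT}$ up to logarithmic factors, for every $K$ and every horizon $T\ge M$. Thus each member of an arbitrarily large crowd pays, against the optimal joint allocation, only the regret of an ordinary $M$-armed bandit. When $K\ge T$, the indices are unnecessary as well. The proof shows that congestion strong enough to affect the optimum also provides a cheap way to reach consensus without a leader, and that $\widetilde O(M)$ agreed bits suffice for learning.
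\end{abstract}

\section{Introduction}
Xie, Mo, Lian, Wang and Chen \cite{Xie2024} introduced a multi-player multi-armed bandit (MAB) model for ride sharing and food delivery. Arms are pickup locations, players are drivers, and the capacity of an arm is its random number of requests. Their goal was for players who cannot talk to each other to learn the allocation with the largest total reward. They obtained logarithmic regret, with an exploration length tuned to a gap of the instance.

Their solution depends on the platform, which announces the number of requests and the number of players on every arm after each round. The first announcement is used to estimate demand, and the second to reach consensus and to commit. We ask how fast a population can learn without either one.

\begin{example}\label{ex}
Let $K$ be even. In each round, arm 1 receives $K/2$ requests with Bernoulli rewards of mean $0.9$, and arm 2 receives $K$ requests with mean $0.4$. A player earns at least $0.45$ on arm 1 whatever the others do. Players who maximize their own rewards therefore all go there, and earn $0.45K$ in total. An even split earns $0.65K$. Moreover, one player changes the mean reward of another by only $O(1/K)$, and a listener needs on the order of $K^2$ rounds to detect such a change.
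\end{example}

Example~\ref{ex} shows that independent learning fails, and that signalling by a leader is too slow in a large population. \textit{Can a crowd agree on anything when no single member can be heard?} The only medium available is congestion, which may be faint, noisy or absent. \textit{Can the players find usable congestion, and agree that they have found it, before ignoring it becomes costly?} Even then, each agreed bit may be expensive. \textit{How few bits suffice for optimal learning?} Our contributions are as follows. Throughout, $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log(KMT)$.

\begin{itemize}
\item We prove that the minimax regret with nothing published is $\widetilde\Theta(K\sqrt{MT})$ for all $K$ and all $T\ge M$ (Theorems~\ref{thm:main} and~\ref{thm:lower}). The upper bound has no additive term and makes no assumption on gaps or request distributions. The average loss per player thus falls below $\eps$ within $\widetilde O(M/\eps^2)$ rounds, a time that depends only polylogarithmically on the population size.
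\item Unless it is optimal to put all players on one arm, the same algorithm has regret polylogarithmic in $T$, without knowing any gap.
\item For anonymous players running identical code, the regret is at most $\widetilde O(K\sqrt{MT})+\frac12T\sqrt{MK}$. This is optimal up to logarithmic factors when $K\ge T$ (Theorem~\ref{thm:anon}).
\end{itemize}

\section{Related Work}
\noindent{\bf Multi-player MAB with sharable arms.}
Tekin and Liu \cite{Tekin2011,Tekin2012} studied socially optimal learning with load-dependent rewards, using feedback on the number of users or costly communication. Wang \textit{et al.} \cite{Wang2022} treated deterministic capacities. Their players observe the load of the chosen arm, or whether it is shared, and their regret bounds contain terms superlinear in the number of players. Xie \textit{et al.} \cite{Xie2024} made the capacities random. We use two of their ideas: the concavity of an arm's total reward, and the use of residues to reconcile integers that differ by at most one.

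\noindent{\bf Multi-player MAB without sensing.}
Boursier and Perchet \cite{Boursier2019} developed communication through deliberate collisions. Huang \textit{et al.} \cite{Huang2022} and Pacchiano \textit{et al.} \cite{Pacchiano2023} first agree on a good arm and then communicate through it. Gan \cite{Gan2026} obtained square-root regret for adversarial rewards without shared randomness. Closest to us, Hu and Pacchiano \cite{Hu2025} consider indexed players who see only their own rewards on sharable arms. A coordinator signals on a congestible arm, and the players learn separately if no good arm is congestible. Their regret is $\mathrm{poly}(K,M)\log T$ divided by a gap. In all these models, one extra player can erase every reward on an arm, so a single player is easy to hear.

\noindent{\bf Consensus under noise.}
Feinerman \textit{et al.} \cite{Feinerman2014} amplify a small bias by repeated noisy sampling. Clementi \textit{et al.} \cite{Clementi2018} showed that under noise, consensus can be exponentially faster than broadcast. Our voting protocol follows this principle. Its channel, however, has an unknown nonlinear response and a noise source, the demand, that is common to all listeners. Our nested thresholds are in the spirit of graded broadcast \cite{Feldman1997}.

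\noindent{\bf Summary of difference.}
To our knowledge, no earlier algorithm for sharable arms with own-reward feedback attains the minimax rate jointly in $K$, $M$ and $T$, or has per-player regret only polylogarithmic in $K$. We borrow successive elimination \cite{EvenDar2006}, optimistic semi-bandit learning \cite{Chen2013}, and step sizes that are powers of two, as in scaling methods for resource allocation \cite{Hochbaum1994}.

\section{Platform Model and Problem Formulation}
\subsection{The platform model}
There are $K\ge2$ players, $M\ge2$ arms and $T\ge M$ rounds. In round $t$, arm $m$ receives $D_{t,m}\in\{0,1,2,\dots\}$ requests. The demand vectors are IID over rounds. Each request at arm $m$ has an independent reward in $[0,1]$, drawn from a fixed distribution with mean $\mu_m$. If $n$ players pull arm $m$, a uniformly random set of $\min\{n,D_{t,m}\}$ of them serve one request each. The others receive zero. Put
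\[
U_m(n)=\mu_m\E\min\{n,D_{t,m}\},\qquad r_m(n)=U_m(n)/n .
\]
The total reward $U_m$ is concave with $U_m(0)=0$, so the individual reward $r_m$ is nonincreasing.

This is the model of \cite{Xie2024}, except that \emph{a player observes only her own reward}. Players know $K$, $M$, $T$, the arm labels and the round number. They have no shared randomness. \emph{Indexed} players also know their own index in $\{1,\dots,K\}$, and \emph{anonymous} players do not.

\subsection{Online learning problem}
A profile is a vector $\bm n$ of $M$ nonnegative integers with sum $K$. Its value is $U(\bm n)=\sum_mU_m(n_m)$. Let $\bm n^*$ be an optimal profile and $\bm n_t$ the profile played in round $t$. The regret is
\[
R_T=\sum\nolimits_{t=1}^T\big(U(\bm n^*)-\E\,U(\bm n_t)\big).
\]
The \emph{cost} of a round is its expected regret given the past, divided by $K$. Define
\[
v_m=r_m(K),\qquad v=\max_m v_m,\qquad g_m=v-v_m,\qquad G=U(\bm n^*)/K-v .
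\]
Here $g_m$ is the gap of arm $m$ at full load, and $G\ge0$ is the gain per player from spreading out optimally. A pull of arm $m$ always has mean reward at least $v_m$. Hence
\begin{equation}\label{eq:cost}
\text{cost of round }t\ \le\ G+\frac1K\sum\nolimits_k\E\big[g_{a_{t,k}}\mid\text{past}\big],
\end{equation}
where $a_{t,k}$ is the arm of player $k$.

Let $L=C\lceil\log_2(KMT)\rceil$, where $C$ is a sufficiently large absolute integer. We write $a\lesssim b$ if $a\le L^{O(1)}b$. An event holds \emph{with high probability} (w.h.p.) if it fails with probability at most $(KMT)^{O(1)}e^{-\Omega(L)}$. This notion is preserved by polynomially many union bounds.

\section{The Offline Problems}
\subsection{Searching with few candidate loads}
Let $\mathcal N(\bm n)$ be the set of profiles $\bm z$ with $z_m-n_m\in\{0,\pm1,\pm2,\pm4,\dots\}$ for all $m$. It involves only $O(\log K)$ loads on each arm.

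\begin{lemma}\label{lem:local}
Let $f(\bm n)=\sum_mf_m(n_m)$, with each $f_m$ concave on $\{0,\dots,K\}$, and let $\Gamma(\bm n)=\max f-f(\bm n)$, the maximum being over profiles. For every profile $\bm n$, some $\bm z\in\mathcal N(\bm n)$ has $\Gamma(\bm z)\le(1-1/L)\Gamma(\bm n)$.
\end{lemma}

Lemma~\ref{lem:local} states that $\widetilde O(M)$ function values are enough to make substantial progress from any profile. All proofs are in the appendix.

\subsection{Reaching consensus through congestion}
If every other player independently pulls arm $m$ with probability $x$, a pull of $m$ has mean reward $\rho_m(x)=\E\,r_m(1+\Bin(K-1,x))$. For integers $i$, put
\[
x_i=\frac{2^i}{1+2^i},\qquad J_i=\lfloor1/x_{i+1}\rfloor,\qquad d_{m,i}=\rho_m(x_{i-1})-\rho_m(x_i).
\]
We call $d_{m,i}$ a \emph{drop}. A \emph{scale} is an integer $i$ with $|i|\le I=\lceil\log_2(KT)\rceil$. The grid satisfies
\[
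x_{i+1}\le2x_i,\quad 1-x_{i-1}\le2(1-x_i),\quad x_i-x_{i-1}\le2(x_{i+1}-x_i),\quad J_ix_i\ge\tfrac14 .
\]
Let $d^D_{m,i}\in[0,1]$ be the drop when the demand is fixed at $D$. Its mean over $D$ is $d_{m,i}$.

\begin{lemma}\label{lem:steep}
Fix the demand $D$ at arm $m$. Suppose one player pulls $m$, and each other player independently pulls $m$ with a probability in $[x_i,x_{i+1}]$. Raising one of these probabilities from $x_i$ to $x_{i+1}$ lowers the first player's mean reward by at least $d^D_{m,i}/(32K)$.
\end{lemma}

Thus a drop on one grid interval makes the response steep throughout the next one.

\begin{definition}
A \emph{channel} $(B,i,\eta)$ consists of a scale $i$, an accuracy $\eta\in[1/T,1]$, and a nonempty set $B$ of at most $J_i$ arms, each with $d_{m,i}\ge L^2\eta$.
\end{definition}

A \emph{block} is a sequence of $R=\lceil L/(|B|x_i\eta^2)\rceil$ rounds. A player plays \emph{at rate $x$} if in each round she pulls each arm of $B$ with probability $x$, and otherwise pulls any arm outside $B$. Her \emph{reading} is her total reward from $B$ in the block, divided by $R|B|x$. For $x\in[x_{i-1},x_{i+1}]$, Bernstein's inequality shows that a reading is w.h.p.\ within $\eta$ of its mean. The same is true conditionally on the demands.

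\begin{algorithm}[h]
\caption{\texttt{Vote}$(B,i,\eta)$, for a player with input bit $b$}\label{alg:vote}
\begin{algorithmic}[1]
\IF{$K\le L^3$}
\STATE Play two blocks of length $K^2R$, at rates $x_i$ and $x_{i+b}$.
\RETURN 1 if $b=1$ or the reading fell by more than $2\eta/K$, and 0 otherwise
\ENDIF
\STATE Join side 0 or side 1 by a fair coin.
\FOR{$L$ attempts}
\STATE If on side 0, flip $b$ with probability $1/4$.
\FOR{steps $j=0,\dots,L+1$}
\STATE Side $j\bmod2$ \emph{speaks}: play one block at rate $(x_i+x_{i+1})/2$, then one at rate $x_{i+b}$.
\STATE The other side \emph{listens}: play both blocks at rate $x_i$ and obtain readings $Y,Y'$. Redraw $b$ as a Bernoulli variable with parameter $\frac12+\frac{Y-Y'}{100\eta}$, clipped to $[0,1]$.
\ENDFOR
\ENDFOR
\RETURN $b$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:vote}
On a channel, Algorithm~\ref{alg:vote} takes $\lesssim1/(|B|x_i\eta^2)$ rounds. W.h.p.\ all players output the same bit, and this bit is the input of some player.
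\end{theorem}

Theorem~\ref{thm:vote} gives exact agreement in a time that depends on $K$ only through logarithms. It uses no indices.

\section{Online Learning Algorithm}
The players first look for a channel, while earning nearly $v$ each. If they find one, they use it to refine a common profile.

\subsection{Exploration Phase}
This phase runs in epochs $\ell=1,2,\dots$, with accuracies
\[
\eps_\ell=2^{-\ell},\qquad \eta_{\ell,i}=\eps_\ell\max\{1,(Mx_i)^{-1/2}\}.
\]
An epoch consists of a survey, a list of probes and a stopping test. Its timetable is fixed in advance.

\smallskip\noindent{\bf Survey.}
Each player keeps a set of active arms, initially all of them. Each arm $m$ in turn is given $\lceil L/\eps_\ell^2\rceil$ rounds. In these rounds a player pulls $m$ if it was active for her at the start of this epoch \emph{or the previous one}. Otherwise she pulls her favourite arm, defined next.

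After the survey, she computes the empirical mean $\hat v_m$ of each active arm over that arm's rounds. Her \emph{favourite} is an active arm with the largest empirical mean $\hat v$. For each active arm she sets $\hat g_m=\hat v-\hat v_m$, and retires the arm if $\hat g_m>6\eps_\ell$. Retired arms keep their last estimate.

\begin{lemma}\label{lem:survey}
W.h.p., in every epoch $\ell$, the survey pulls only arms with $g_m\le32\eps_\ell$. After it, every player has $|\hat g_m-g_m|\le g_m/2+2\eps_\ell$ for all $m$.
\end{lemma}

\noindent{\bf Probes.}
While some arms are tested, the remaining players need somewhere else to go. For a scale $i>0$, the \emph{zones} are the singletons $\{m\}$. For $i\le0$, they are the $2\lceil\log_2M\rceil$ sets obtained by fixing one binary digit of $m-1$. Every zone is a proper subset of the arms, and for $m\ne m'$ some zone contains $m$ but not $m'$. Write $g(H^c)=\min_{m\notin H}g_m$, and define $\hat g(H^c)$ likewise.

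The players go through every scale $i$ with $\eta_{\ell,i}\le1$ and every zone $H$ of that scale. They split $H$ into $\lceil|H|/J_i\rceil$ batches of at most $J_i$ arms, and run Algorithm~\ref{alg:probe} on all arms of a batch simultaneously. This is possible because a player's rates sum to at most $J_ix_{i+1}\le1$. With the remaining probability she pulls her \emph{fallback}. The fallback is an arm outside $H$ minimizing $\hat g$ if $(1-x_i)\hat g(H^c)\le16L^4\eps_\ell$, and her favourite otherwise.

\begin{algorithm}[h]
\caption{\texttt{Probe}$(m,H,i,\ell)$, with $\eta=\eta_{\ell,i}$ and blocks for $(\{m\},i,\eta)$}\label{alg:probe}
\begin{algorithmic}[1]
\STATE If $\hat g_m>16L^4\eta$, use rate 0 throughout and do not certify $m$. Otherwise \emph{join} the probe, as follows.
\STATE $\hat\pi\leftarrow\max\{\hat g_m/\eta,\ (1-x_i)\hat g(H^c)/\eps_\ell\}$.
\STATE Play one block at rate $x_{i-1}$ and one at rate $x_i$. Let $\hat d$ be the first reading minus the second.
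\STATE Run \texttt{Vote}$(\{m\},i,\eta)$, with input 1 exactly when $\hat\pi\le L^4$ and $\hat d\ge4L^2\eta$.
\STATE \emph{Trust} the vote if $\hat\pi\le4L^4$ and $\hat d\ge2L^2\eta$.
\STATE \emph{Certify} $m$ at $(H,i,\ell)$ if the vote is trusted and its output is 1.
\end{algorithmic}
\end{algorithm}

Call a probe \emph{clean} if all players join it and all fallbacks lie outside $H$. Its \emph{price} $\pi$ is defined like $\hat\pi$, with $g$ in place of $\hat g$.

\begin{lemma}\label{lem:cert}
W.h.p.\ the following hold for every probe. All players make the same certification decision. If they certify, the probe is clean and $d_{m,i}\ge L^2\eta$. If $\pi\le L^4/2$ and $d_{m,i}\ge5L^2\eta$, they certify.
\end{lemma}

Note that Lemma~\ref{lem:cert} gives agreement even on arms that transmit nothing.

\smallskip\noindent{\bf Stopping test.}
The phase ends after epoch $\ell$ if, for some $(H,i,\ell')$ with $\ell'\le\ell$, there is a set $B$ of at most $J_i$ arms certified at $(H,i,\ell')$ with
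\begin{equation}\label{eq:stop}
|B|\,x_i\,\eta_{\ell',i}\ge\eps_\ell .
\end{equation}
The players take the first such choice in a fixed order. All later votes use the channel $(B,i,\eta_{\ell',i})$, with the fallbacks that were used at $(H,i,\ell')$.

\begin{lemma}\label{lem:dich}
W.h.p., if epoch $\ell$ is completed and $G\ge L^7\eps_\ell$, the phase ends after that epoch.
\end{lemma}

Lemma~\ref{lem:dich} is the central structural fact. As long as no good channel has been found, little can be gained by coordinating.

\begin{theorem}\label{thm:explore}
Let $\tau=\min\{\sqrt{T/M},1/G\}$, with $1/0=\infty$. W.h.p.\ the exploration phase costs $\lesssim M\tau$, whether or not it ends before round $T$. If it ends, all players hold the same channel, and each later vote costs $\lesssim\tau$.
\end{theorem}

\subsection{Refining Phase}
To \emph{play} a profile $\bm z$, the players arrange $K$ seats on a cycle in a fixed way, with $z_m$ seats for arm $m$. Indexed player $k$ takes seat $k+\sigma\bmod K$, for a common shift $\sigma$ specified below. An anonymous player takes a uniformly random seat. The mean reward per player is then $f(\bm z)=\sum_mf_m(z_m)$, where
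\[
f_m(z)=\begin{cases}U_m(z)/K&\text{for indexed players,}\\ \E\,U_m(\Bin(K,z/K))/K&\text{for anonymous players.}\end{cases}
\]
Both functions are concave, since the Bernstein polynomial of a concave sequence is concave. Let $\Gamma$ be as in Lemma~\ref{lem:local}.

An \emph{item} is a pair $e=(m,z)$ with $1\le z\le K$. It has weight $y_e=z/K$ and value $f_e=f_m(z)\in[0,y_e]$. A profile $\bm z$ consists of the items $(m,z_m)$ with $z_m\ge1$. Within a stage of Algorithm~\ref{alg:refine}, $N_e$ counts the plays of item $e$, and $V_{k,e}$ counts those in which player $k$ sat on it. Define
\[
\Phi=\sum\nolimits_{k,e}2^{\,y_eN_e/2-V_{k,e}},
\]
where $e$ ranges over the items of the stage. Indexed players use the first shift $\sigma$ that does not increase $\Phi$. Such a shift always exists, and this seating rule is our only use of indices.

\begin{algorithm}[h]
\caption{\texttt{Refine}, for player $k$}\label{alg:refine}
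\begin{algorithmic}[1]
\STATE $\bm n\leftarrow(K,0,\dots,0)$
\FOR{stages $j=0,1,\dots$}
\STATE For each item $e$ occurring in $\mathcal N(\bm n)$, reset its data and set $u_e\leftarrow y_e$.
\FOR{$T_j=\lceil(1+1/L)^j\rceil$ \emph{learning rounds}}
\STATE Choose the first $\bm z\in\mathcal N(\bm n)$ maximizing $\sum_{e\in\bm z}u_e$.
\STATE Record its width $W=12\sum_{e\in\bm z}\sqrt{y_eL/\max\{N_e,1\}}$, and then play it.
\FOR{each $e\in\bm z$ whose count $N_e$ is now a power of two}
\STATE $\hat f\leftarrow y_e\times{}$own mean reward on $e$ (zero if $V_{k,e}=0$).
\STATE $c\leftarrow2\sqrt{y_eL/N_e}$, \ $q_k\leftarrow\lfloor\hat f/(2c)\rfloor$.
\STATE Encode $q_k\bmod4=0,1,2,3$ as $00,01,11,10$, and vote on each bit.
\STATE Let $q\in\{q_k-1,q_k,q_k+1\}$ have the resulting code. Set $u_e\leftarrow(2q+3)c$.
\ENDFOR
\ENDFOR
\STATE $\bm n\leftarrow$ the first profile of this stage with the smallest recorded width.
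\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:refine}
Suppose all players hold the same channel. W.h.p.\ they choose the same profile $\bm z_t$ in every learning round, they hold $\lesssim M$ votes in total, and $\sum_t\Gamma(\bm z_t)^2\lesssim M$.
\end{theorem}

\subsection{Putting Them Together and Regret Analysis}
The full algorithm runs the exploration phase and then Algorithm~\ref{alg:refine}, and is cut off at round $T$. A player who meets an undefined instruction acts arbitrarily. W.h.p.\ this never happens.

\begin{theorem}\label{thm:main}
For indexed players and every instance, $R_T\lesssim K\sqrt{MT}$. If $G>0$, then also $R_T\lesssim MK^2/\gamma$, where $\gamma$ is the difference between the two largest distinct values of $U$.
\end{theorem}

\begin{theorem}\label{thm:anon}
For anonymous players and every instance,
\[
R_T\le L^{O(1)}K\sqrt{MT}+\tfrac12T\sqrt{MK}.
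\]
In particular, $R_T\lesssim K\sqrt{MT}$ when $K\ge T$.
\end{theorem}

\begin{theorem}\label{thm:lower}
For every algorithm, even one with indices and shared randomness, some instance has $R_T\ge K\sqrt{MT}/20$.
\end{theorem}

Theorem~\ref{thm:lower} follows directly from the single-player lower bound, on instances with no congestion. Theorem~\ref{thm:main} therefore says that unknown and unobserved congestion increases the minimax regret by at most a polylogarithmic factor.

\section{Conclusion}
With nothing published, bandits with stochastic sharable capacities have minimax regret $\widetilde\Theta(K\sqrt{MT})$ at every population size. The powers of $L$ in our bounds are large, so we make no claim of practical efficiency and report no experiments. Two questions remain open. One is the optimal regret of anonymous players when $K<T$. The other is the rate when demands are known to be far below $K$, since our lower bound uses demand $K$.

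\appendix
\section{Technical Proofs}

\subsection{Proof of Lemma~\ref{lem:local}}
Assume $\Gamma(\bm n)>0$, and let $\bm n^\circ$ maximize $f$. At $\bm n^\circ$, no forward difference of any $f_m$ exceeds a backward difference of any $f_{m'}$. This follows from optimality if $m\ne m'$, and from concavity if $m=m'$. So there is a $\lambda$ such that each $n^\circ_m$ maximizes $\tilde f_m(z)=f_m(z)-\lambda z$.

Put $a_m=|n_m^\circ-n_m|$ and $\Gamma_m=\tilde f_m(n^\circ_m)-\tilde f_m(n_m)\ge0$, so that $\sum_m\Gamma_m=\Gamma(\bm n)$. Ignore arms with $a_m=0$. By concavity, moving $n_m$ by $c\le a_m$ towards $n_m^\circ$ raises $\tilde f_m$ by at least $c\,\Gamma_m/a_m$. Call this quantity the score of the move.

The arms that must go up and the arms that must go down have the same total distance $Z\le K$. One of these two sets, call it $P$, has $\sum_{m\in P}\Gamma_m\ge\Gamma(\bm n)/2$. Let $c_m$ be the largest power of two not exceeding $a_m$. The moves $c_m$, $m\in P$, have total score at least $\Gamma(\bm n)/4$.

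Put these moves in singleton groups, and repeatedly merge two groups of equal total size. The final totals are distinct powers of two, so some group has score at least $\Gamma(\bm n)/(4(1+\log_2K))$. If its total exceeds 1, halve it: keep the better of the two groups that formed it, or halve the move if it is a singleton. We now have moves of score at least $\Gamma(\bm n)/L$, whose total size $w$ is a power of two with $w\le\max\{1,Z/2\}$.

On the other set of arms, $\sum_m c_m\ge w$. If some $c_m\ge w$ there, move that arm by $w$. Otherwise take the moves $c_m$ in decreasing order. The running total is always a multiple of the next term, so it hits $w$ exactly. These moves have nonnegative scores. The upward and downward moves now balance, so they define a profile in $\mathcal N(\bm n)$ and the terms in $\lambda$ cancel. \qed

\subsection{Proof of Lemma~\ref{lem:steep}}
With demand $D$, a player's mean reward at load $n$ is $\mu_m\min\{1,D/n\}$. From load $n$ to $n+1$ it decreases by
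\[
\delta(n)=\frac{\mu_mD\,\mathbf 1\{n\ge D\}}{n(n+1)} .
\]
Thus $n(n+1)\delta(n)$ is nondecreasing. Let $N$ count the remaining $K-2$ players who pull $m$. The decrease in the lemma equals $(x_{i+1}-x_i)\E\,\delta(1+N)$. Also,
\[
d^D_{m,i}=(K-1)\int_{x_{i-1}}^{x_i}\E\,\delta(1+N_x)\,dx,\qquad N_x\sim\Bin(K-2,x).
\]
We can obtain $N_x$ by keeping each player counted in $N$ independently, with a probability of at least $x_{i-1}/x_{i+1}\ge1/4$. For $Z\sim\Bin(n,1/4)$, the identity
\[
\frac{\binom nz}{(z+1)(z+2)}=\frac{\binom{n+2}{z+2}}{(n+1)(n+2)}
\]
gives $\E\frac1{(Z+1)(Z+2)}\le\frac{16}{(n+1)(n+2)}$. Consequently
\[
\E\,\delta(1+N_x)\le\E\Big[\delta(1+N)\frac{(N+1)(N+2)}{(N_x+1)(N_x+2)}\Big]\le16\,\E\,\delta(1+N).
\]
Hence $d^D_{m,i}\le32K(x_{i+1}-x_i)\E\,\delta(1+N)$. \qed

\subsection{Proof of Theorem~\ref{thm:vote}}
The bound on the length is immediate. Suppose first that $K\le L^3$. Readings over the longer blocks are w.h.p.\ accurate to $\eta/K$. If all inputs are 0, no reading falls by more than $2\eta/K$. If some input is 1, then by Lemma~\ref{lem:steep} the mean reading of each player with input 0 falls by at least $L^2\eta/(32K)>4\eta/K$. So everyone outputs the OR of the inputs.

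Now let $K>L^3$. W.h.p.\ both sides have at least $K/3$ members, and we fix such sides. Within an attempt, let $s_j$ be the fraction of speakers with bit 1 in step $j$.

\smallskip\noindent\emph{A large majority wins.}
Let $\psi(s)\in[0,1]$ be the mean of a listener's second reading when this fraction is $s$. By Lemma~\ref{lem:steep},
\begin{equation}\label{eq:slope}
\psi(s)-\psi(s')\ge(s'-s)L^2\eta/96\qquad\text{for }s\le s'.
\end{equation}
In the first block the speakers act as if they drew a fresh fair bit in each round. So $\E Y=\E\psi(S)$, where $S$ is the average of one fair bit per speaker. If $s\le1/3$, then
\[
\psi(s)-\E\psi(S)\ge\mathbb P[S\ge\tfrac12]\,\frac{L^2\eta}{576}-\mathbb P[S<\tfrac13]\ge100\eta,
\]
because $\mathbb P[S<1/3]\le e^{-K/54}\le1/T\le\eta$. W.h.p.\ every listener then has $Y-Y'\le-98\eta$ and adopts 0. Likewise, if $s\ge2/3$, every listener adopts 1.

It follows that an attempt ends in unanimity w.h.p.\ if $s_j\notin(1/3,2/3)$ for some $j\le L$. An attempt that starts in unanimity ends w.h.p.\ with the same bit, since fewer than a third of side 0 flip. It remains to show that, from any initial bits,
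\begin{equation}\label{eq:stuck}
\mathbb P\big[s_0,\dots,s_L\in(1/3,2/3)\big]\le1/2 .
\end{equation}
Then w.h.p.\ one of the $L$ attempts produces unanimity.

\smallskip\noindent\emph{The dynamics are expanding.}
Condition on all demands during the attempt. Let $p_k=\frac12+\frac{Y-Y'}{100\eta}$ be listener $k$'s unclipped parameter in step $j$. Let $\Psi_j(s)$ be its conditional mean when $s_j=s$, which is the same for all listeners.

Since $R\ge L/\eta^2$, Hoeffding's inequality shows that w.h.p.\ the average of $d^{D_{t,m}}_{m,i}$ over $m\in B$ and the rounds of each block is at least $L^2\eta/2$. For such demands, Lemma~\ref{lem:steep} gives, as in \eqref{eq:slope},
\[
\Psi_j(s')-\Psi_j(s)\ge\kappa(s'-s)\quad\text{for }s\le s',\qquad\kappa=L^2/19200 .
\]

Next we bound the remaining noise. Generate a round by giving each player an independent triple: her choice (an arm of $B$, or ``outside''), a uniform priority, and a reward sample for the chosen arm. Each arm serves its highest priorities. Resampling one triple changes the listeners' total reward from $B$ by at most 2. It changes that total only if the old or the new choice is in $B$, which has probability at most $4|B|x_i$. By the Efron--Stein inequality, the total has variance at most $8K|B|x_i$. The rounds of a block are conditionally independent, so the listeners' average reading has variance at most
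\[
\frac{8K|B|x_iR}{(K/3)^2(R|B|x_i)^2}\le\frac{72\eta^2}{KL}.
\]

Put $\xi=L/\sqrt K\le1/12$. By the inequalities of Bernstein and Chebyshev, the following hold in step $j$ with probability $1-O(L^{-2})$:
\begin{enumerate}
\item[(i)] every $p_k$ is within $0.02$ of $\Psi_j(s_j)$;
\item[(ii)] the average of the $p_k$ is within $\xi$ of $\Psi_j(s_j)$;
\item[(iii)] $s_{j+1}$ is within $\xi$ of the average of the clipped $p_k$.
\end{enumerate}
If also $s_{j+1}\in(1/3,2/3)$, then (i) and (iii) show that no $p_k$ was clipped. Hence
\begin{equation}\label{eq:orbit}
|s_{j+1}-\Psi_j(s_j)|\le2\xi .
\end{equation}

\noindent\emph{Few starting points remain balanced.}
Take two sequences of fractions that satisfy \eqref{eq:orbit} for all $j<L$, and let $\Delta_j$ be their distance at step $j$. Then $\Delta_{j+1}\ge\kappa\Delta_j-4\xi$. If $\Delta_0\ge8\xi/\kappa$, the distance at least doubles at each step, and $\Delta_L\ge2^L\cdot8\xi/\kappa>1$. This is impossible. So all such sequences start in an interval of length $8\xi/\kappa=O(1/(L\sqrt K))$ that is determined by the demands.

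The flips are independent of the demands. After them, the number of ones on side 0 is a sum of at least $K/3$ independent Bernoulli variables with parameters $1/4$ or $3/4$. It takes each value with probability $O(K^{-1/2})$. Thus $s_0$ lies in the interval with probability $O(K^{-1/2}+1/L)$. Adding the failure probabilities above bounds the left side of \eqref{eq:stuck} by $O(1/L)$. \qed

\subsection{Proof of Lemma~\ref{lem:survey}}
We show by induction that in epoch $\ell$, an arm that is active for some player is pulled by all players during its rounds. Given this, w.h.p.\ $|\hat v_m-v_m|\le\eps_\ell$ for all active arms. Then an arm with $g_m=0$ is never retired, and $|\hat g_m-g_m|\le2\eps_\ell$ for all active arms.

For the induction step, suppose a player skips arm $m$ in epoch $\ell$. She retired it in some epoch $\ell'\le\ell-2$, so $g_m>4\eps_{\ell'}=8\eps_{\ell'+1}$. Then every player has retired it by the end of epoch $\ell'+1$, and it is active for nobody in epoch $\ell$.

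An arm retired in epoch $\ell'$ has estimation error at most $2\eps_{\ell'}\le g_m/2$. This gives the second claim. For $\ell\ge3$, an arm that a player pulls survived her test in epoch $\ell-2$, so $g_m\le8\eps_{\ell-2}=32\eps_\ell$. For $\ell\le2$ this bound is trivial. \qed

\subsection{Proof of Lemma~\ref{lem:cert}}
The bounds $g_m/2-2\eps_\ell\le\hat g_m\le3g_m/2+2\eps_\ell$ pass to minima and maxima. Since $\eps_\ell\le\eta$, every player has $\pi/2-2\le\hat\pi\le3\pi/2+2$. The estimates of any two players therefore satisfy $\hat\pi'\le3\hat\pi+8$.

If nobody trusts the vote, nobody certifies. Suppose somebody trusts it. Then all players have $\hat\pi\le16L^4$, so the probe is clean. W.h.p.\ every $\hat d$ is then within $2\eta$ of $d_{m,i}$, and hence $d_{m,i}\ge L^2\eta$. Also $\eta\ge\eps_\ell\ge1/T$, because the survey was completed. So Theorem~\ref{thm:vote} applies. The other probes of the batch do not interfere, since they only determine which arm outside $\{m\}$ a player pulls.

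If the common output is 0, nobody certifies. If it is 1, some player had input 1. Then every player has $\hat\pi\le4L^4$ and $\hat d\ge4L^2\eta-4\eta\ge2L^2\eta$, so everybody certifies.

Finally, let $\pi\le L^4/2$ and $d_{m,i}\ge5L^2\eta$. Then every $\hat\pi\le L^4$, the probe is clean, and all inputs are 1. So everybody certifies. \qed

\subsection{Proof of Lemma~\ref{lem:dich}}
We use two observations. First, $\rho_m(x_I)-v_m\le K(1-x_I)\le1/T$. So for $-I-1\le j<I$,
\begin{equation}\label{eq:tele}
\sum\nolimits_{i=j+1}^Id_{m,i}\ge\rho_m(x_j)-v_m-1/T .
\end{equation}
Here $1/T\le\eps_\ell\le G/L^7$, and the sum has at most $L/10$ terms.

Second, suppose $d_{m,i}\ge5L^2\eta_{\ell,i}$. The accuracies halve from one epoch to the next, and $\eta_{1,i}\ge1/2$. So there is an epoch $\ell'\le\ell$ with
\begin{equation}\label{eq:epoch}
5L^2\eta_{\ell',i}\le d_{m,i}<10L^2\eta_{\ell',i}.
\end{equation}
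Scale $i$ is probed in that epoch, since $\eta_{\ell',i}\le1$.

Let $o$ be an arm with $v_o=v$, and let $g=\min_{m\ne o}g_m$. Put $y_m=n^*_m/K$, $y=1-y_o$ and $\theta=U_o(n_o^*)/K-y_ov$. For $m\ne o$ with $n^*_m\ge1$, put $h_m=r_m(n^*_m)-v+g/2$. Summing over these arms,
\[
G+yg/2=\theta+\sum\nolimits_my_mh_m .
\]
So either $\sum_my_mh_m\ge G/2$, or $\theta\ge(G+yg)/2$.

\smallskip\noindent\emph{Case 1: $\sum_my_mh_m\ge G/2$.}
Keep only the arms with $h_m\ge G/4$. They contribute at least $G/4$ to the sum. For such an arm,
\[
r_m(n^*_m)-v_m=h_m+g_m-g/2\ge(h_m+g_m)/2 .
\]
Let $j$ be the largest integer with $x_j\le y_m/2$. Then $-I-1\le j\le0$. By Markov's inequality, $1+\Bin(K-1,x_j)\le n^*_m$ with probability at least $1/2$. Thus $\rho_m(x_j)-v_m\ge(h_m+g_m)/4$. By \eqref{eq:tele}, there is a scale $i=i(m)$ with
\[
x_i>y_m/2,\qquad d_{m,i}\ge(h_m+g_m)/L .
\]
In particular $\sum_my_md_{m,i(m)}\ge G/(4L)$.

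The arms with $d_{m,i(m)}<5L^2\eta_{\ell,i(m)}$ contribute to this sum at most
\[
5L^2\eps_\ell\sum\nolimits_m\big(y_m+\sqrt{2y_m/M}\big)\le13L^2\eps_\ell\le G/(8L).
\]
Discard them. For each remaining arm, take $\ell'$ from \eqref{eq:epoch} and a zone $H$ that contains $m$ but not $o$. Then $g(H^c)=0$ and $g_m\le Ld_{m,i}\le10L^3\eta_{\ell',i}$. So the price is at most $L^4/2$, and $m$ is certified at $(H,i,\ell')$ by Lemma~\ref{lem:cert}.

Classify these arms by $(i,\ell')$, and also by $H$ when $i\le0$. There are at most $L^3$ classes, so some class $S$ has $\sum_{m\in S}y_md_{m,i}\ge G/(8L^4)$. Choose $B\subseteq S$ with $|B|=\min\{|S|,J_i\}$. When $i>0$ this is a single arm, so in all cases the arms of $B$ were certified in one zone. We have
\[
\sum\nolimits_{m\in S}y_m\le\min\{1,2|S|x_i\}\le4|B|x_i .
\]
With \eqref{eq:epoch}, this gives $|B|x_i\eta_{\ell',i}\ge G/(320L^6)\ge\eps_\ell$, which is \eqref{eq:stop}.

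\smallskip\noindent\emph{Case 2: $\theta\ge(G+yg)/2$.}
Since $\theta>0$, we have $1\le n^*_o\le K-1$. Put $u^*=K-n_o^*=Ky$. The concave function $U_o(n)-vn$ equals $K\theta$ at $n^*_o$ and 0 at $K$. Using concavity for $u\le u^*$ and monotonicity of $r_o$ for $u>u^*$, we get
\[
r_o(K-u)-v\ge\theta\min\{1,u/u^*\}\ge\theta\big(1-(1-1/u^*)^u\big),\qquad0\le u<K .
\]
Let $j\ge0$ be the least integer with $1-x_j\le y$. Then $j<I$ and $1-x_j\ge y/2$. Averaging over $u\sim\Bin(K-1,1-x_j)$ gives
\[
\rho_o(x_j)-v\ge\theta\Big(1-\big(1-\tfrac1{2K}\big)^{K-1}\Big)\ge\theta/5 .
\]
By \eqref{eq:tele}, some scale $i>j$ has $d_{o,i}\ge\theta/L\ge G/(2L)$. At this scale $Mx_i>1$, so the accuracy $\eta$ equals $\eps$ in every epoch, and \eqref{eq:epoch} applies. In that epoch $\ell'$, the probe of $o$ in the zone $\{o\}$ has price
\[
(1-x_i)g/\eps_{\ell'}\le yg/\eps_{\ell'}\le2\theta/\eps_{\ell'}\le20L^3\le L^4/2 .
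\]
So $o$ is certified. Finally, $x_i\eta_{\ell',i}\ge d_{o,i}/(20L^2)\ge G/(40L^3)\ge\eps_\ell$, which is \eqref{eq:stop}. \qed

\subsection{Proof of Theorem~\ref{thm:explore}}
Consider an epoch $\ell$ that is started, and write $\eps=\eps_\ell$. If $\ell\ge2$, the previous epoch was completed and did not end the phase. Hence $M/\eps_{\ell-1}^2\le T$, and $G<L^7\eps_{\ell-1}$ by Lemma~\ref{lem:dich}. So
\begin{equation}\label{eq:epsbound}
G\lesssim\eps\qquad\text{and}\qquad1/\eps\lesssim\tau .
\end{equation}
Both bounds are trivial for $\ell=1$.

At scale $i$ there are $\lesssim1+Mx_i$ batches. Each lasts $\lesssim1/(x_i\eta_{\ell,i}^2)=\min\{M,1/x_i\}/\eps^2$ rounds. Including the survey, the epoch therefore has $\lesssim M/\eps^2$ rounds. We bound their cost by \eqref{eq:cost}, using $g_m\le2\hat g_m+4\eps$ from Lemma~\ref{lem:survey}.

\begin{itemize}
\item The term $G$ and the survey pulls each cost $\lesssim\eps$ per round.
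\item Fallbacks cost $\lesssim\eps$ per round. Indeed, a favourite has gap at most $4\eps$, and any other fallback has gap $\lesssim\eps/(1-x_i)$. This settles $i\le0$. For $i>0$, a player who joins the probe uses her fallback with probability at most $2(1-x_i)$. A player who does not join has her favourite outside the singleton zone, so her fallback has $\hat g=0$.
\item A player who joins a probe of arm $m$ pulls it with probability at most $2x_i$ in each of $\lesssim1/(x_i\eta^2)$ rounds, and $g_m\lesssim\eta$. This costs $\lesssim1/\eta\le1/\eps$. There are $\lesssim M$ probes.
\end{itemize}
So the epoch costs $\lesssim M/\eps\lesssim M\tau$, and there are at most $L$ epochs.

Suppose the phase ends after epoch $\ell$. By Lemma~\ref{lem:cert}, all players choose the same triple $(B,i,\eta)$, where $\eta=\eta_{\ell',i}$. It is a channel, and all stored fallbacks lie outside $B$. By the bounds above for epoch $\ell'$, a round of a later vote costs $\lesssim G+\eps_{\ell'}+\eta\lesssim\eta$. By Theorem~\ref{thm:vote}, \eqref{eq:stop} and \eqref{eq:epsbound}, the whole vote costs
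\[
\lesssim\frac{\eta}{|B|x_i\eta^2}\le\frac1{\eps_\ell}\lesssim\tau .
\]
\qed

\subsection{Proof of Theorem~\ref{thm:refine}}
We argue by induction over rounds that the players share $\bm n$, the counts $N_e$ and the bounds $u_e$. A stage has at most $M(2\log_2K+3)$ items.

\smallskip\noindent\emph{Every player gets enough samples.}
Suppose each player's seat is marginally uniform. When item $e$ is played, the term $(k,e)$ of $\Phi$ is multiplied in expectation by $2^{y_e/2}(1-y_e/2)\le1$. For indexed players, apply this to a uniformly random shift. It shows that some shift does not increase $\Phi$. All players can compute it, because they know all past shifts. For anonymous players, it shows that $\Phi$ is a nonnegative supermartingale. Initially $\Phi\le KML$, so in both cases $\Phi\le2^L$ throughout, w.h.p. Hence $V_{k,e}\ge y_eN_e/2-L$.

A player's rewards on item $e$ have conditional mean $f_e/y_e$. By the Azuma--Hoeffding inequality and a union bound over sample sizes, w.h.p.\ $|\hat f-f_e|\le y_e\sqrt{L/V_{k,e}}$ whenever $V_{k,e}\ge1$. If $y_eN_e\ge4L$, then $V_{k,e}\ge y_eN_e/4$ and the error is at most $c$. Otherwise the error is at most $y_e\le c$.

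\smallskip\noindent\emph{Two votes give a common bound.}
All estimates lie in $[f_e-c,f_e+c]$, so the integers $q_k$ take at most two consecutive values. Their codes differ in at most one bit. By Theorem~\ref{thm:vote}, the two votes return the code of one of these values, and every player recovers that same value $q$. Then $0\le u_e-f_e\le4c$. Between updates the count less than doubles, so at the start of every learning round
\[
0\le u_e-f_e\le12\sqrt{y_eL/\max\{N_e,1\}} .
\]

\noindent\emph{Progress.}
Let $\Gamma_j$ be the value of $\Gamma(\bm n)$ at the start of stage $j$. By the choice of $\bm z_t$ and Lemma~\ref{lem:local}, in this stage
\begin{equation}\label{eq:prog}
\Gamma(\bm z_t)\le(1-1/L)\Gamma_j+W_t .
\end{equation}
The weights in a profile sum to 1. So the Cauchy--Schwarz inequality gives, over the stage,
\[
\sum_tW_t^2\le144L\sum_t\sum_{e\in\bm z_t}\frac1{\max\{N_e,1\}}\le144LM(2\log_2K+3)(2+\ln T)\le ML^3 .
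\]
Put $\beta=(1+1/L)^{-1/2}\ge1-1/(2L)$. In a completed stage, the smallest width is at most $\sqrt{ML^3/T_j}\le\sqrt{ML^3}\,\beta^j$. By \eqref{eq:prog} and induction from $\Gamma_0\le1$,
\[
\Gamma_j\le2L\sqrt{ML^3}\,\beta^j .
\]
Since $T_j\le2\beta^{-2j}$, every stage, complete or not, has
\[
\sum\nolimits_t\Gamma(\bm z_t)^2\le2T_j\Gamma_j^2+2ML^3\lesssim M .
\]
A stage holds at most $2(1+\log_2T)$ votes per item, and at most $L^2$ stages start before round $T$. \qed

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:anon}}
For large $C$, the events above fail with total probability at most $1/(KT)$. This adds at most 1 to $R_T$. By Theorems~\ref{thm:explore} and~\ref{thm:refine}, the exploration phase and all later votes together cost $\lesssim M\tau\le\sqrt{MT}$.

For indexed players, a learning round costs $\Gamma(\bm z_t)$, and
\[
\sum\nolimits_t\Gamma(\bm z_t)\le\Big(T\sum\nolimits_t\Gamma(\bm z_t)^2\Big)^{1/2}\lesssim\sqrt{MT}.
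\]
Multiplying the total cost by $K$ gives $R_T\lesssim K\sqrt{MT}$.

If $G>0$, then $G\ge\gamma/K$, because $Kv$ is the value of a profile. So $M\tau\le MK/\gamma$. Every nonzero $\Gamma(\bm z_t)$ is at least $\gamma/K$, so $\sum_t\Gamma(\bm z_t)\le(K/\gamma)\sum_t\Gamma(\bm z_t)^2\lesssim MK/\gamma$. Hence $R_T\lesssim MK^2/\gamma$.

For anonymous players, a learning round costs $\Gamma(\bm z_t)+U(\bm n^*)/K-\max f$. Let $Z_m\sim\Bin(K,n_m^*/K)$. Each $U_m$ is nondecreasing and 1-Lipschitz, so
\[
U(\bm n^*)-Kf(\bm n^*)\le\sum_m\E(n^*_m-Z_m)_+\le\frac12\sum_m\sqrt{n^*_m}\le\frac12\sqrt{MK}.
\]
This adds at most $\frac12T\sqrt{MK}$ to the regret. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
We use the following result \cite[Theorem~5.1 and its proof]{Auer2002}. For $T\ge M\ge2$, there is a distribution over Bernoulli $M$-armed bandits under which every single-player policy has expected regret at least $\sqrt{MT}/20$.

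Draw the reward means from this distribution, and let $D_{t,m}=K$ always. Every player is then always served, and $U(\bm n^*)=K\max_m\mu_m$. The law of a player's observations does not depend on the other players' actions. So each player runs a single-player policy, and $R_T$ is the sum of their $K$ regrets. Its average over the distribution is at least $K\sqrt{MT}/20$, and some instance attains this bound. \qed

\end{document}
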